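# The optimal order of superadditivity of quantum relative entropy for multipartite states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Capel, Lucia and Pérez-García proved that the quantum relative entropy with respect to a bipartite state $\sigma$ is superadditive up to a factor $1+2\|H(\sigma)\|_\infty$, where $H(\sigma)$ compares $\sigma$ with the product of its marginals. We determine, up to universal constants, the best bound of this kind for $n$ finite-dimensional parties. Among states with $\|H(\sigma)\|_\infty\le h$, the worst factor is $1+\Theta(\min\{n-1,\log(1+h)\})$. We also show that $H(\sigma)$ can be replaced by the sandwiched Rényi total correlation $I_p$ of any order $p>1$. The worst factor over all $n$ is then of order $p/(p-1)+I_p$, and no bound uniform in $n$ exists for $p=1$. Finally, an example shows that the one-sided condition $H(\sigma)\le\eta$ does not give a factor $1+O(\eta)$ uniformly in $n$.

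## 1. Introduction and notation

Let $D(\rho\|\sigma)=\operatorname{tr}[\rho(\log\rho-\log\sigma)]$ be the relative entropy of two states on a finite-dimensional space $\mathcal H_1\otimes\dots\otimes\mathcal H_n$, and let $\rho_i,\sigma_i$ be their marginals. We define the *superadditivity constant* $\alpha(\sigma)$ as the least $\alpha\ge1$ such that

$$\sum_{i=1}^n D(\rho_i\|\sigma_i)\le \alpha\, D(\rho\|\sigma)\qquad\text{for all states }\rho. \tag{1}$$

It equals $1$ for product states, and data processing gives $\alpha(\sigma)\le n$ in general. Put

$$\pi=\sigma_1\otimes\dots\otimes\sigma_n,\qquad H(\sigma)=\pi^{-1/2}\sigma\pi^{-1/2}-\mathbb 1 .$$

For $n=2$, Capel, Lucia and Pérez-García [1], extending classical results of [2, 3], proved that

$$\alpha(\sigma)\le 1+2\|H(\sigma)\|_\infty . \tag{2}$$

We ask how much can be deduced about $\alpha(\sigma)$ from $H(\sigma)$. With two parties, the trivial bound $\alpha\le2$ hides the behaviour for large $\|H\|_\infty$. With more parties one can iterate (2) along a tree of bipartitions, but the factors multiply and the bound deteriorates with $n$. Our main result shows that the number of parties costs nothing and that the true dependence on $\|H\|_\infty$ is logarithmic.

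> **Theorem 1.** For every state $\sigma$ of $n$ finite-dimensional systems,
> $$\alpha(\sigma)\le 1+\min\{n-1,\ 100\log(1+\|H(\sigma)\|_\infty)\}.$$
> Conversely, for all $n\ge2$ and $h>0$, some classical state of $n$ bits satisfies $\|H(\sigma)\|_\infty\le h$ and
> $$\alpha(\sigma)\ge 1+\min\{n-1,\ 0.7\log(1+h)\}.$$
> The number $100$ cannot be replaced, for all $n$, by any number smaller than $1/(1-\log(e-1))=2.18\ldots$

In particular, the coefficient $2$ of (2) cannot be kept in front of the logarithm. For $\|H\|_\infty\le0.08$, however, the proof shows that (2) itself holds for every $n$.

The operator norm is a demanding measure of correlation, and two weaker ones are suggested by [1]. The first is an $n$-party, one-sided form of the condition on product observables in [1, Remark 3]. Let $K(\sigma)$ be the least $K$ such that

$$\operatorname{tr}[\sigma\, O_1\otimes\dots\otimes O_n]\le K\prod_i\operatorname{tr}[\sigma_iO_i]\qquad\text{for all }O_i\ge0 .$$

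Then $1\le K(\sigma)\le1+\|H(\sigma)\|_\infty$. The second uses the $\pi$-weighted $L^p$ norm of $\mathbb 1+H(\sigma)$. For $1<p<\infty$ and $q=p/(p-1)$, let

$$I_p(\sigma)=q\log\big\|\pi^{-1/(2q)}\sigma\pi^{-1/(2q)}\big\|_p .$$

This is the sandwiched Rényi divergence of $\sigma$ from $\pi$.

> **Theorem 2.** For every state $\sigma$ of $n$ finite-dimensional systems and every $1<p<\infty$,
> $$\alpha(\sigma)\le100\max\{1,\log K(\sigma)\},\qquad \alpha(\sigma)\le100\max\{q,I_p(\sigma)\}.$$
> Conversely, for each $I>0$, the supremum of $\alpha(\sigma)$ over all $n$ and all $\sigma$ with $I_p(\sigma)\le I$ is at least $\max\{q,I\}$. Under the condition $D(\sigma\|\pi)\le I$, the supremum is infinite.

So only the largest eigenvalue of $H(\sigma)$ is needed when correlations are strong. One might expect to be able to replace $\|H\|_\infty$ by this eigenvalue throughout Theorem 1. This fails for weak correlations, whatever constant is put in place of $100$.

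> **Theorem 3.** If $\sigma\le(1+\eta)\pi$ with $\eta>0$, then, for any number of finite-dimensional parties,
> $$\alpha(\sigma)\le\frac1{1-\eta\log(1+1/\eta)}\le2(1+\eta).$$
> For a sequence of values $\eta\to0$ there are classical states, on a growing number of bits, with $\sigma\le(1+\eta)\pi$ and
> $$\alpha(\sigma)\ge1+\frac\eta5\sqrt{\frac{\log(1/\eta)}{\log\log(1/\eta)}}.$$

The closest earlier work is [1]. Berta, Sutter and Walter [4] gave a Brascamp–Lieb dual of (2) and asked for other admissible coefficients. For probability measures, (1) is known as approximate subadditivity or entropic independence. It has been studied for the sphere, for spin systems and under convexity assumptions [5, 6, 7, 8]. Quantum quasi-factorization under operator-order hypotheses was developed in [9, 10] and is surveyed in [11]. The results of [9, 10] concern conditional expectations with a common invariant state, which partial traces generally do not provide when $\sigma$ is correlated. We are not aware of an earlier bound with the logarithmic dependence of Theorems 1 and 2, even for classical states on arbitrary finite alphabets.

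It is easy to prove (1) with $\alpha=1$ and an *additive* error $\log K(\sigma)$. The difficulty is to remove this error when $D(\rho\|\sigma)$ is small. Such errors are usually removed by assuming a spectral gap, as in Rothaus' argument [12] and in the recent quantum work of Gao and Wang [13]. We assume no gap. We instead use Stahl's theorem to express a small perturbation of $\sigma$ through perturbations of order one, and compare them by means of Frenkel's integral formula.

### 1.1. Notation

Logarithms are natural and $\|\cdot\|_p$ is the Schatten norm. Operators on $\mathcal H_i$ are identified with their extensions by the identity. Classical states are written as probability distributions, and $[x]$ is the point mass at $x$. We abbreviate

$$\Psi(\rho)=\sum_iD(\rho_i\|\sigma_i).$$

For Hermitian $f$, the trace of the positive part is $\operatorname{tr}f_+=\max_{0\le P\le\mathbb 1}\operatorname{tr}[fP]$. It is monotone, subadditive and convex in $f$.

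Each $\mathcal H_i$ is restricted to the support of $\sigma_i$. Replacing $\sigma$ by $(1-\varepsilon)\sigma+\varepsilon\pi$ preserves the marginals and does not increase any of the correlation measures above. It increases $D(\rho\|\sigma)$ by at most $-\log(1-\varepsilon)$. We may therefore assume that $\sigma$ has full rank when proving upper bounds, and then, by continuity, that $\rho$ does too.

### 1.2. Relative entropy

We use joint convexity, the exact superadditivity $\Psi(\rho)\le D(\rho\|\pi)$, and the Gibbs variational principle [14]: for Hermitian $Z$,

$$\operatorname{tr}[\rho Z]-D(\rho\|\sigma)\le \log\operatorname{tr}e^{\log\sigma+Z}\le\operatorname{tr}e^{\log\sigma+Z}-1. \tag{3}$$

We also need Frenkel's formula [15], in the form given by Hirche and Tomamichel [16], who used it to study contraction coefficients:

$$D(\rho\|\sigma)=\int_1^\infty\Big(\frac{\operatorname{tr}(\rho-\gamma\sigma)_+}{\gamma}+\frac{\operatorname{tr}(\sigma-\gamma\rho)_+}{\gamma^2}\Big)d\gamma .$$

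For $u\ge0$, define the global and marginal profiles

$$G^\rho_\pm(u)=\operatorname{tr}\big(\pm(\rho-\sigma)-u\sigma\big)_+,\qquad M^\rho_\pm(u)=\sum_i\operatorname{tr}\big(\pm(\rho_i-\sigma_i)-u\sigma_i\big)_+ .$$

Substituting $\gamma=1+u$ in the first term and $\gamma=1/(1-u)$ in the second gives

$$D(\rho\|\sigma)=\int_0^\infty\frac{G_+^\rho}{1+u}\,du+\int_0^1\frac{G_-^\rho}{1-u}\,du,\qquad \Psi(\rho)=\int_0^\infty\frac{M_+^\rho}{1+u}\,du+\int_0^1\frac{M_-^\rho}{1-u}\,du. \tag{4}$$

The function $M_-^\rho$ is convex and vanishes for $u\ge1$, so $M^\rho_-(u)/(1-u)$ is non-increasing on $[0,1)$. By Chebyshev's integral inequality, every non-increasing $w\ge0$ on $[0,1]$ satisfies

$$\int_0^1w(u)\frac{M_-^\rho(u)}{1-u}\,du\ \ge\ \int_0^1w(u)\,du\,\int_0^1\frac{M_-^\rho(u)}{1-u}\,du. \tag{5}$$

## 2. Proof of main results

There are six steps. Step 1 contains the examples. Steps 2 and 3 treat small and moderate $\|H\|_\infty$, and Steps 4 to 6 give the logarithmic bound.

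> **Step 1.** The lower bounds in Theorems 1, 2 and 3 hold.

*Proof.* **(a) The order of growth.** Let $\tau_k=\frac12([0^k]+[1^k])$ be the law of $k$ copies of a fair bit. Testing (1) with $\rho=[0^k]$ gives $\alpha(\tau_k)=k$. Also $I_p(\tau_k)=(k-1)\log2$, and $\|H(\tau_k)\|_\infty=2^{k-1}-1$.

For $h\ge1$, take $k=1+\min\{n-1,\lfloor\log_2(1+h)\rfloor\}$ and append $n-k$ independent fair bits to both $\sigma$ and $\rho$. This gives the lower bound of Theorem 1, because $\lfloor x\rfloor\ge x/2$ for $x\ge1$ and $1/(2\log2)>0.7$.

For $h<1$, use the familiar binary symmetric pair $\sigma(x,y)=(1+hxy)/4$ on $\{\pm1\}^2$, again with independent bits appended. For $\rho=(1+\varepsilon(x+y))\sigma$ and $\varepsilon\to0$, we have $D(\rho\|\sigma)\sim(1+h)\varepsilon^2$ and $\Psi(\rho)\sim(1+h)^2\varepsilon^2$. Hence $\alpha(\sigma)\ge1+h$.

**(b) The coefficient $2.18$.** Let $\sigma$ give mass $1-1/e$ to $0^n$, and spread mass $1/e$ uniformly over the strings of weight $k\ge2$. Each bit equals $1$ with probability $k/(en)$. As $n\to\infty$, the weight under $\pi$ becomes Poisson with mean $k/e$. The two non-zero values of $\sigma/\pi$ therefore tend to

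$$(1-1/e)\,e^{k/e}\qquad\text{and}\qquad e^{k/e-1}\,k!\,(e/k)^k\le\sqrt k\,e^{k/e}.$$

Thus $\limsup_n\log(1+\|H\|_\infty)\le k/e+\frac12\log k$. For $\rho=[0^n]$ we have $\Psi(\rho)\ge k/e$ and $D(\rho\|\sigma)=1-\log(e-1)$. Letting $n\to\infty$ and then $k\to\infty$ proves the last assertion of Theorem 1.

**(c) Rényi total correlation.** The state $\tau_k$ with $k=1+\lfloor I/\log2\rfloor$ has $I_p\le I$ and $\alpha\ge I$.

Next let $\pi$ be uniform on $n$ bits, and let $\sigma=(1-s)\pi+s\tau_n$ with $s=\varepsilon2^{-(n-1)/q}$. The triangle inequality in $L^p(\pi)$ gives $I_p(\sigma)\le q\log(1+\varepsilon)$, which is at most $I$ for a small fixed $\varepsilon$. Testing with $[0^n]$ gives

$$\alpha(\sigma)\ge\frac{n\log2}{\log(2/s)}\xrightarrow[n\to\infty]{}q .$$

These states also satisfy $D(\sigma\|\pi)\le I_p(\sigma)\le I$, and $q$ can be arbitrarily large. This proves the converse assertions of Theorem 2.

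**(d) The one-sided condition.** Fix an integer $j\ge3$ and put $\varepsilon=1/j$, $k=j^2$ and $\eta=\varepsilon^k$. Let $\pi$ be the law of $k+1$ independent bits, each equal to $1$ with probability $\varepsilon$. Define

$$\sigma=(1+\eta)\pi-\eta\big((1-\varepsilon)[0^{k+1}]+\varepsilon[1^{k+1}]\big).$$

Then $\sigma(1^{k+1})=\varepsilon\eta^2>0$ and

$$\sigma(0^{k+1})=(1+\eta)(1-y)\,\pi(0^{k+1}),\qquad y=\frac{\eta}{(1+\eta)(1-\varepsilon)^k}\le2^{-9}.$$

So $\sigma$ is a state with the same marginals as $\pi$, and $\sigma\le(1+\eta)\pi$.

Let $\rho$ be the product state whose first bit is $0$ and whose other bits equal $0$ with probability $(1-\varepsilon)(1-1/k)$. Bounding each marginal relative entropy by the $\chi^2$ divergence gives

$$\Psi(\rho)\le\frac\varepsilon{1-\varepsilon}+\varepsilon(1-\varepsilon)\le\frac{5}{2j}.$$

Since $\rho$ is a product state and vanishes at $1^{k+1}$,

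$$\Psi(\rho)-D(\rho\|\sigma)=\log(1+\eta)+\rho(0^{k+1})\log(1-y)\ge\frac\eta{1+\eta}\Big(1-\frac{(1-1/k)^k}{1-y}\Big)\ge\frac\eta2 .$$

Hence $\alpha(\sigma)-1\ge(\Psi(\rho)-D(\rho\|\sigma))/\Psi(\rho)\ge\eta j/5$. Finally, $\log(1/\eta)=j^2\log j\le j^2\log\log(1/\eta)$. ∎

The upper bounds begin as in [1]. Lieb's three-matrix inequality [17], with the integral representation of [18], states that for positive definite $f,g,k$,

$$\operatorname{tr}e^{\log f-\log g+\log k}\le\operatorname{tr}[\mathcal T_g(f)\,k],\qquad\mathcal T_g(f)=\int_{\mathbb R}\beta_0(t)\,g^{\frac{-1-\mathrm it}2}f\,g^{\frac{-1+\mathrm it}2}\,dt,$$

where $\beta_0$ is a fixed probability density. Taking $Z=\sum_i(\log\rho_i-\log\sigma_i)$ in (3), we obtain

$$\Psi(\rho)\le D(\rho\|\sigma)+\log\operatorname{tr}\Big[\mathcal T_\pi(\sigma)\bigotimes_i\rho_i\Big]. \tag{6}$$

For arbitrary operators $Y_i$ on $\mathcal H_i$,

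$$\operatorname{tr}\Big[\mathcal T_\pi(\sigma)\bigotimes_iY_i\Big]=\int\beta_0(t)\operatorname{tr}\Big[\sigma\bigotimes_iY_i(t)\Big]dt,\qquad Y_i(t)=\sigma_i^{\frac{-1+\mathrm it}2}Y_i\,\sigma_i^{\frac{-1-\mathrm it}2}. \tag{7}$$

Here $\operatorname{tr}[\sigma_iY_i(t)]=\operatorname{tr}Y_i$. Moreover $Y_i(t)\ge0$ if $Y_i\ge0$, and $Y_i(t)=\mathbb 1$ if $Y_i=\sigma_i$.

For two parties, [1] bounds the error in (6) with Pinsker's inequality. For many parties we need a second-order version of that inequality.

**Lemma 4.** With $X_i=\rho_i-\sigma_i$ and $c=1+1/\sqrt2$,

$$\Big\|\bigotimes_i\rho_i-\pi-\sum_iX_i\otimes\bigotimes_{j\ne i}\sigma_j\Big\|_1\le c\,\Psi(\rho).$$

*Proof.* For $0\le t\le1$, let $\omega_i=\sigma_i+tX_i$, $\Omega(t)=\bigotimes_i\omega_i$ and $\psi(t)=\sum_iD(\omega_i\|\sigma_i)$. The operator in the statement is $\Omega(1)-\Omega(0)-\Omega'(0)$, and $\psi(0)=\psi'(0)=0$. By Taylor's formula it suffices to prove $\|\Omega''\|_1\le c\,\psi''$.

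Let $S_i$ be the Hermitian solution of $X_i=\frac12(S_i\omega_i+\omega_iS_i)$. Then $\operatorname{tr}[\omega_iS_i]=0$. In an eigenbasis of $\omega_i$, with eigenvalues $\lambda_a$, the inequality between the logarithmic and arithmetic means gives

$$\operatorname{tr}[\omega_iS_i^2]=\sum_{a,b}\frac{2|(X_i)_{ab}|^2}{\lambda_a+\lambda_b}\le\sum_{a,b}|(X_i)_{ab}|^2\,\frac{\log\lambda_a-\log\lambda_b}{\lambda_a-\lambda_b}=\frac{d^2}{dt^2}D(\omega_i\|\sigma_i).$$

The last quotient is read as $1/\lambda_a$ when $\lambda_a=\lambda_b$. Thus $J:=\sum_i\operatorname{tr}[\omega_iS_i^2]\le\psi''$.

Put $S=\sum_iS_i$ and $B=\sum_{i\ne j}S_iS_j$, the latter sum being over ordered pairs. Differentiating the tensor product twice gives

$$4\Omega''=B\Omega+\Omega B+2S\Omega S-2\sum_iS_i\Omega S_i .$$

The $S_i$ are independent and centred in the state $\Omega$. Hence $S\Omega S$ and $\sum_iS_i\Omega S_i$ are positive operators of trace $J$, and $\|B\Omega\|_1^2\le\operatorname{tr}[\Omega B^2]\le2J^2$. It follows that $4\|\Omega''\|_1\le(2\sqrt2+4)J$. ∎

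> **Step 2.** If $h=\|H(\sigma)\|_\infty<1/c$, then $\alpha(\sigma)\le1/(1-ch)$.

*Proof.* As in [1], let $L=\mathcal T_\pi(\sigma)-\mathbb 1$. This is an average of unitary conjugates of $H(\sigma)$, so $\|L\|_\infty\le h$. By (7), $\operatorname{tr}[L\bigotimes_jY_j]=0$ whenever $Y_j=\sigma_j$ for all but at most one index $j$. Now (6), the bound $\log(1+x)\le x$ and Lemma 4 give

$$\Psi(\rho)-D(\rho\|\sigma)\le\operatorname{tr}\Big[L\bigotimes_i\rho_i\Big]\le ch\,\Psi(\rho).\qquad∎$$

The next step is a convexity argument in the spirit of the order comparisons in [9, 10].

> **Step 3.** The upper bound in Theorem 3 holds.

*Proof.* Put $\kappa=1+\eta$ and write $\pi=\kappa^{-1}\sigma+(1-\kappa^{-1})\tau$, where $\tau$ is a state. Let $\rho'=\kappa^{-1}\rho+(1-\kappa^{-1})\tau$. Joint convexity gives

$$\Psi(\rho')\le D(\rho'\|\pi)\le\kappa^{-1}D(\rho\|\sigma).$$

Since $\rho_i'-\sigma_i=(\rho_i-\sigma_i)/\kappa$, formula (4) yields

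$$\kappa\Psi(\rho')=\int_0^\infty\frac{M^\rho_+(u)}{\kappa+u}\,du+\int_0^1\frac{M^\rho_-(u)}{\kappa-u}\,du.$$

In the first integral use $\kappa+u\le\kappa(1+u)$. In the second use (5) with $w(u)=(1-u)/(\kappa-u)$, whose integral is $a=1-\eta\log(1+1/\eta)$. From $(1-u)/\kappa\le w(u)\le1/\kappa$ we get $1/(2\kappa)\le a\le1/\kappa$. Therefore $a\Psi(\rho)\le D(\rho\|\sigma)$, and $1/a\le2\kappa$. ∎

The logarithmic bound rests on just two properties of $\sigma$: superadditivity with an additive error, and Poisson tails for sums of local projections.

> **Step 4.** Let $m$ be either $\max\{1,\log K(\sigma)\}$ or $\max\{q,I_p(\sigma)\}$. Then:
>
> **(A)** $\Psi(\omega)\le m\,(1+D(\omega\|\sigma))$ for every state $\omega$.
>
> **(B)** If $P_i$ are projections on $\mathcal H_i$, $N=\frac1m\sum_iP_i$ and $\mu=\operatorname{tr}[\sigma N]$, then $\log\operatorname{tr}[\sigma e^{sN}]\le1+\mu(e^s-1)$ for all $s\ge0$.

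*Proof.* Note first that

$$\operatorname{tr}[\pi e^{smN}]=\prod_i\big(1+(e^s-1)\operatorname{tr}[\sigma_iP_i]\big)\le e^{m\mu(e^s-1)}. \tag{8}$$

Take the first value of $m$. By (6) and (7), $\Psi(\omega)\le D(\omega\|\sigma)+\log K(\sigma)$, which gives (A). Since $e^{smN}$ is a product of positive local operators, Jensen's inequality gives

$$(\operatorname{tr}[\sigma e^{sN}])^m\le\operatorname{tr}[\sigma e^{smN}]\le K(\sigma)\operatorname{tr}[\pi e^{smN}].$$

Together with (8), this is (B).

For the second value of $m$ we use two standard consequences of Araki's inequality [19]:

- $\|e^{f+g}\|_p\le\|e^{g/2}e^fe^{g/2}\|_p$ for Hermitian $f,g$;
- $\|\pi^{1/(2q)}O\pi^{1/(2q)}\|_q^q\le\operatorname{tr}[\pi O^q]$ for $O\ge0$.

Put $F=\log\sigma-\frac1q\log\pi$. Since $(q-1)p=q$, the variational principle and the first inequality give

$$D(\omega\|\pi)-qD(\omega\|\sigma)=(q-1)\operatorname{tr}[\omega(pF-\log\omega)]\le q\log\|e^F\|_p\le I_p(\sigma).$$

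As $\Psi(\omega)\le D(\omega\|\pi)$, this proves (A). Hölder's inequality and the second inequality give $(\operatorname{tr}[\sigma O])^q\le e^{I_p(\sigma)}\operatorname{tr}[\pi O^q]$. Choosing $O=e^{smN/q}$ and using Jensen's inequality with $m\ge q$, we get

$$(\operatorname{tr}[\sigma e^{sN}])^m\le(\operatorname{tr}[\sigma O])^q\le e^{I_p(\sigma)}\operatorname{tr}[\pi e^{smN}].$$

Again (B) follows from (8). ∎

Property (A) is efficient only for states whose relative entropy is at least of order one. To produce such states from a small perturbation, we use Stahl's solution of the Bessis–Moussa–Villani conjecture, in the following form.

**Theorem 5** (Stahl [20]; see also [21]). For every full-rank state $\sigma$ and Hermitian $Z$ there is a random variable $Y$, with values between the extreme eigenvalues of $Z$, such that $\operatorname{tr}e^{\log\sigma+tZ}=\mathbb Ee^{tY}$ for all real $t$.

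Differentiating at $t=0$ shows that $\mathbb EY=\operatorname{tr}[\sigma Z]$.

> **Step 5.** Suppose $D(\rho\|\sigma)=\delta^2$ with $0<\delta\le1$. There are states $\omega^+,\omega^-,\omega$ and numbers $r,r'>0$ such that
> $$\rho-\sigma=r(\omega^+-\omega^-),\qquad r\big(2+D(\omega^+\|\sigma)+D(\omega^-\|\sigma)\big)\le4\delta, \tag{9}$$
> $$\rho\le\frac{\sigma}{4\delta^2}+r'\omega,\qquad r'\big(1+D(\omega\|\sigma)\big)\le4\delta^2. \tag{10}$$

*Proof.* Let $X=\rho-\sigma$ and $\phi(z)=z\log z-z+1$. We will use twice that $z-\phi(z)\le e-1<2$ for $z>0$.

For Hermitian $Z$, with $Y$ as in Theorem 5, set

$$g(Z)=\operatorname{tr}e^{\log\sigma+Z}+\operatorname{tr}e^{\log\sigma-Z}-2=2\,\mathbb E(\cosh Y-1).$$

The power series of $\cosh$ shows that $g(Z)\ge t^2g(Z/t)$ for $t\ge1$. By (3),

$$\operatorname{tr}[XZ]\le\delta^2+\mathbb E(e^Y-1-Y)\le\delta^2+g(Z).$$

Taking $t=2/\delta$, we find for every Hermitian $Z$ that

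$$t\operatorname{tr}[XZ]-g(Z)\le t^2\big(\operatorname{tr}[XZ/t]-g(Z/t)\big)\le4 .$$

Since $g$ grows exponentially in $\|Z\|_\infty$, the left side attains its maximum. At a maximizer,

$$tX=e^{\log\sigma+Z}-e^{\log\sigma-Z}.$$

The two exponentials have the same trace $z$, because $\operatorname{tr}X=0$. Write them as $z\omega^\pm$. Then $D(\omega^\pm\|\sigma)=\pm\operatorname{tr}[\omega^\pm Z]-\log z$, so the maximum equals

$$z\big(D(\omega^+\|\sigma)+D(\omega^-\|\sigma)\big)+2\phi(z)\le4.$$

Thus $z(2+D(\omega^+\|\sigma)+D(\omega^-\|\sigma))\le8$, and (9) holds with $r=z/t$.

For (10), put $\gamma=1/(4\delta^2)$, so that $e^{y/2}\le\gamma+\delta^2e^y$ for all real $y$. If $Z\ge0$ then $Y\ge0$, and we may integrate this inequality from $0$ to $Y$. Applying (3) to $Z/2$ then gives

$$\operatorname{tr}[\rho Z]\le2\delta^2+2\,\mathbb E(e^{Y/2}-1)\le2\delta^2+\gamma\,\mathbb EY+\delta^2\,\mathbb E(e^Y-1).$$

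Equivalently,

$$\operatorname{tr}[(\rho-\gamma\sigma)Z]-\delta^2\big(\operatorname{tr}e^{\log\sigma+Z}-1\big)\le2\delta^2\qquad\text{for all }Z\ge0 .$$

Take a maximizer of the left side on the positive cone, and write $e^{\log\sigma+Z}=z\omega$ with $\omega$ a state. The first-order conditions are

$$\rho-\gamma\sigma-\delta^2z\omega\le0,\qquad\operatorname{tr}[(\rho-\gamma\sigma-\delta^2z\omega)Z]=0.$$

By the second condition, the maximum equals $\delta^2(zD(\omega\|\sigma)+\phi(z))$. Hence $z(1+D(\omega\|\sigma))\le4$, and (10) holds with $r'=\delta^2z$. ∎

We can now remove the additive error.

> **Step 6.** If (A) and (B) hold, then $\Psi(\rho)\le100\,m\,D(\rho\|\sigma)$ for every state $\rho$.

*Proof.* Let $X=\rho-\sigma$ and $\delta=\sqrt{D(\rho\|\sigma)}$. If $\delta>1/8$, then (A) gives $\Psi(\rho)\le65m\delta^2$. So assume $0<\delta\le1/8$. We omit the superscript $\rho$ from its profiles. By (4), and (5) with $w(u)=1-u$,

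$$\Psi(\rho)\le\int_0^\infty\frac{M_+(u)}{1+u}\,du+2\int_0^1M_-(u)\,du. \tag{11}$$

We split these integrals at $6\delta$ and at $U=\delta^{-2}-1$.

**Small levels: $u\le6\delta$.** By (9) and subadditivity of $\operatorname{tr}(\cdot)_+$,

$$M_\pm(2rv)\le r\big(M_\pm^{\omega^+}(v)+M_\mp^{\omega^-}(v)\big).$$

By (4), every state $\zeta$ satisfies $\int_0^{v_0}(M^\zeta_++M_-^\zeta)\,dv\le(1+v_0)\Psi(\zeta)$. Take $v_0=3\delta/r$. Using (A) and (9), which also gives $r\le2\delta$, we obtain

$$\int_0^{6\delta}(M_++M_-)\,du\le(2r+6\delta)\,r\big(\Psi(\omega^+)+\Psi(\omega^-)\big)\le10\delta\cdot4m\delta .$$

This range contributes at most $80m\delta^2$ to (11).

**Large levels: $u\ge U$.** Let $\gamma=1/(4\delta^2)$ and define $v$ by $1+u=\gamma+r'(1+v)$. Since $r'\le4\delta^2$, we have $v\ge0$ on this range. Taking marginals in (10) gives $M_+(u)\le r'M_+^\omega(v)$. Also $du/(1+u)\le dv/(1+v)$. Thus (4), (A) and (10) give

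$$\int_U^\infty\frac{M_+(u)}{1+u}\,du\le r'\Psi(\omega)\le4m\delta^2 .$$

**Intermediate levels.** Put $\ell=\log(1+1/\delta)\ge\log9>2$. We claim that

$$M_\pm(u)\le m\Big(2G_\pm(u-6\delta)+\frac{\delta^2}\ell\Big)\qquad\text{for }u\ge6\delta. \tag{12}$$

Fix $u$ and a sign. Let $P_i$ be the support projection of $(\pm X_i-u\sigma_i)_+$, and define $N$ and $\mu$ as in (B). Then

$$M_\pm(u)/m=\pm\operatorname{tr}[XN]-u\mu .$$

If $\mu=0$, then $N=0$ and there is nothing to prove. Otherwise put

$$R=(N-2)_+,\qquad s=\log(1+1/\mu),\qquad b=\frac{e\mu}{1+\mu},\qquad \chi(x)=e^x-1-x.$$

By (B), $\operatorname{tr}[\sigma e^{sN}]\le e^2$. As functions of $N$, we have $\chi(sR)\le e^{s(N-2)}$. Therefore $\operatorname{tr}[\sigma\chi(sR)]\le e^{2-2s}=b^2$.

For $x\ge0$ and $|\theta|\le1$, the power series gives $\chi(\theta x)\le\theta^2\chi(x)$. So (3) and the Golden–Thompson inequality $\operatorname{tr}e^{\log\sigma+Z}\le\operatorname{tr}[\sigma e^Z]$ imply

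$$\theta s\operatorname{tr}[XR]\le\delta^2+\operatorname{tr}[\sigma\chi(\theta sR)]\le\delta^2+\theta^2b^2 .$$

Choosing $\theta=\pm\delta/(\delta+b)$ yields $|\operatorname{tr}[XR]|\le(\delta^2+2\delta b)/s$.

Since $(1+\mu)s\ge1$, we have $b/s\le e\mu$. If $\mu\le\delta$, then $s\ge\ell$. If $\mu\ge\delta$, then $\mu s\ge\delta\ell$, because $x\log(1+1/x)$ is increasing. In both cases $\delta^2/s\le(\delta^2+\delta\mu)/\ell$. As $2e+1/\ell<6$, we conclude that

$$|\operatorname{tr}[XR]|\le6\delta\mu+\delta^2/\ell .$$

Now let $v=u-6\delta\ge0$ and decompose

$$\pm\operatorname{tr}[XN]-u\mu=\operatorname{tr}[(\pm X-v\sigma)(N-R)]+\big(\pm\operatorname{tr}[XR]-6\delta\mu\big)-v\operatorname{tr}[\sigma R].$$

The first term is at most $2G_\pm(v)$, since $0\le N-R\le2$. The second is at most $\delta^2/\ell$, and the third is non-positive. This proves (12).

Integrating (12) and using (4), the intermediate range contributes to (11) at most

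$$m\Big(2\int_0^\infty\frac{G_+(v)}{1+v}\,dv+4\int_0^1G_-(v)\,dv+\frac{\delta^2}\ell\big(\log\delta^{-2}+2\big)\Big)\le m(4\delta^2+3\delta^2).$$

The three ranges add up to at most $91m\delta^2$. ∎

Steps 4 and 6 give the upper bounds of Theorem 2. For Theorem 1, recall that $\alpha(\sigma)\le n$, and let $h=\|H(\sigma)\|_\infty$.

- If $h\le1/4$, Step 2 gives $\alpha(\sigma)\le1+4h\le1+5\log(1+h)$.
- If $1/4\le h\le e-1$, Step 3 gives $\alpha(\sigma)\le2e<1+100\log(5/4)$.
- If $h\ge e-1$, Theorem 2 and $K(\sigma)\le1+h$ give $\alpha(\sigma)\le100\log(1+h)$.

Together with Steps 1 and 3, this proves all three theorems. For $h\le0.08$ we have $1/(1-ch)\le1+2h$, which is the extension of (2) mentioned in the introduction.

**Remark.** Theorem 2 applies to states for which $\|H\|_\infty$ is exponentially large. Consider the mean-field Heisenberg ferromagnet on $n$ qubits, $\sigma\propto e^{\beta Q/(2n)}$, where $Q$ is the sum of the squares of the three total Pauli operators. Its marginals are maximally mixed by symmetry.

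On the sector of spin $(d-1)/2$ we have $Q=d^2-1$, and this sector has dimension $\frac{d^2}{n+1}\binom{n+1}{(n+1-d)/2}$. If $W$ is a sum of $n+1$ independent fair signs, it follows that

$$\mathcal Z_n(b):=2^{-n}\operatorname{tr}e^{bQ/(2n)}=\mathbb E\Big[\frac{W^2}{n+1}\,e^{b(W^2-1)/(2n)}\Big].$$

By Hoeffding's inequality this is bounded in $n$ for each $0\le b<1$. Given $0<\beta<1$, choose $p>1$ with $p\beta<1$. Then $I_p(\sigma)\le(p-1)^{-1}\log\mathcal Z_n(p\beta)$, so $\alpha(\sigma)$ is bounded uniformly in $n$. In contrast, $1+\|H(\sigma)\|_\infty\ge e^{\beta n/2}/\mathcal Z_n(\beta)$.

## 3. Conclusion

The quantity $\|H(\sigma)\|_\infty$ introduced in [1] controls superadditivity for any number of finite-dimensional parties, and the optimal dependence on it is logarithmic. It can be weakened to a Rényi total correlation of any order above one, but not of order one. In both cases classical states already attain the worst order, so quantum correlations change the worst-case bounds by at most a universal factor.

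Two quantitative questions remain open. The best coefficient in Theorem 1 lies between $2.18$ and $100$. Under the one-sided condition of Theorem 3, our upper bound on $\alpha-1$ is of order $\eta\log(1/\eta)$, while the examples reach only $\eta\sqrt{\log(1/\eta)/\log\log(1/\eta)}$.

## References

1. Á. Capel, A. Lucia, D. Pérez-García, *Superadditivity of quantum relative entropy for general states*, arXiv:1705.03521.
2. F. Cesi, *Quasi-factorization of the entropy and logarithmic Sobolev inequalities for Gibbs random fields*, Probab. Theory Relat. Fields 120 (2001).
3. P. Dai Pra, A. M. Paganoni, G. Posta, *Entropy inequalities for unbounded spin systems*, Ann. Probab. 30 (2002).
4. M. Berta, D. Sutter, M. Walter, *Quantum Brascamp–Lieb dualities*, arXiv:1909.02383.
5. E. A. Carlen, E. H. Lieb, M. Loss, *A sharp analog of Young's inequality on $S^N$ and related entropy inequalities*, J. Geom. Anal. 14 (2004).
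6. P. Caputo, G. Menz, P. Tetali, *Approximate tensorization of entropy at high temperature*, arXiv:1405.0608.
7. N. Anari, V. Jain, F. Koehler, H. T. Pham, T.-D. Vuong, *Entropic independence II*, arXiv:2111.03247.
8. M. Arnese, D. Lacker, *Approximate independence of typical marginals of high-dimensional probability measures*, arXiv:2611.07460.
9. L. Gao, C. Rouzé, *Complete entropic inequalities for quantum Markov chains*, Arch. Ration. Mech. Anal. 245 (2022).
10. N. LaRacuente, *Quasi-factorization and multiplicative comparison of subalgebra-relative entropy*, arXiv:1912.00983.
11. A. Lucia, Á. Capel, *Quantum conditional relative entropy and quasi-factorization*, arXiv:2611.27769.
12. O. S. Rothaus, *Analytic inequalities, isoperimetric inequalities and logarithmic Sobolev inequalities*, J. Funct. Anal. 64 (1985).
13. L. Gao, L. Wang, *Quantum entropy contraction and factorization from hypercontractivity*, arXiv:2609.20753.
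14. M. Ohya, D. Petz, *Quantum Entropy and Its Use*, Springer, 1993.
15. P. E. Frenkel, *Integral formula for quantum relative entropy implies data processing inequality*, Quantum 7 (2023).
16. C. Hirche, M. Tomamichel, *Quantum Rényi and $f$-divergences from integral representations*, Comm. Math. Phys. 405 (2024).
17. E. H. Lieb, *Convex trace functions and the Wigner–Yanase–Dyson conjecture*, Adv. Math. 11 (1973).
18. D. Sutter, M. Berta, M. Tomamichel, *Multivariate trace inequalities*, Comm. Math. Phys. 352 (2017).
19. H. Araki, *On an inequality of Lieb and Thirring*, Lett. Math. Phys. 19 (1990).
20. H. R. Stahl, *Proof of the BMV conjecture*, Acta Math. 211 (2013).
21. A. Eremenko, *Herbert Stahl's proof of the BMV conjecture*, Sb. Math. 206 (2015).
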